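\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\Sob}{\mathcal S}
\newcommand{\WAIC}{\mathrm{WAIC}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Order of the Difference between\\
Bayes Cross Validation and WAIC,\\
and a Converse of Regular Asymptotic Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes leave-one-out cross-validation loss and the widely applicable
information criterion (WAIC) differ by $O_p(n^{-2})$ in singular models and
by $O_p(n^{-3})$ in regular models, where $n$ is the sample size. We ask which
singular models do better than $n^{-2}$, and answer with two theorems. First,
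$n^2$ times the difference has a limit law without atoms, unless the limiting
posterior of the rescaled log likelihood ratio is a finite-dimensional normal
distribution. The same exceptional models are the only ones in which
cross-validation is equivalent to the training loss plus a nonrandom penalty.
Second, if an exceptional model is well specified and its real log canonical
threshold has multiplicity at least two, then the difference has exact order
$1/(n^2\log n)$. Consequently, in a well-specified model, any closer agreement
between the two criteria forces the penalty of AIC, the penalty of BIC, and a
$\chi^2$ law for the generalization error, all with the same integer
dimension.
\end{abstract}

\section{Introduction}

In a regular statistical model the posterior distribution is asymptotically
normal. If the model is also well specified, a single integer, the number of
parameters, gives the penalties of AIC and BIC and the degrees of freedom of
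the generalization error. Neural networks, mixtures, and reduced rank
regressions are singular, and these statements may fail for them. Their
asymptotic theory rests on resolution of singularities and involves the real
log canonical threshold $\lambda$ and its multiplicity $m$ \cite{Book}.

Stone \cite{Stone} showed that leave-one-out cross-validation is
asymptotically equivalent to AIC in regular models. Watanabe \cite{W2010}
found the singular counterpart: the Bayes cross-validation loss and WAIC
differ by $O_p(n^{-2})$, and the leading term of the difference is one twelfth
of the fourth functional cumulant. He later improved the bound to
$O_p(n^{-3})$ for regular models \cite{W2015}. Kariya \cite{Kariya} recently
showed that the fourth cumulant is $o(n^{-2})$ in two particular singular
models. All of these results are upper bounds. The fourth functional cumulant
is an average of terms of either sign, so cancellation is possible, and it is
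not evident what a small difference says about a model.

This paper asks when the two criteria agree more closely than $n^{-2}$. We
call a model \emph{effectively regular} if the limiting posterior, viewed as a
distribution of functions and not of parameters, is normal. For well-specified
models the answer is the following trichotomy.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Model & Cross-validation loss minus WAIC\\
\hline
not effectively regular & exact order $n^{-2}$\\
effectively regular, $m\ge2$ & exact order $n^{-2}/\log n$\\
effectively regular, $m=1$ & $O_p(n^{-2-\epsilon})$ for some $\epsilon>0$\\
\hline
\end{tabular}
\end{center}
Here ``exact order'' means that the rescaled difference converges in law to a
distribution without atoms. The first and third rows also hold for
misspecified models. The main difficulty is that the limiting posterior of a
singular model can span an infinite-dimensional function space. We treat this
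by a Liouville theorem whose proof uses the Noetherian property of analytic
functions.

Section 2 collects the facts from Bayes learning theory that we need.
Section 3 defines effective regularity. Section 4 contains the main theorems
and their proofs. Section 5 compares them with earlier work and gives
examples, and Section 6 concludes.

\section{Bayes Learning Theory}

\subsection{Framework and Notation}

We use the notation of \cite{W2010}, with inverse temperature one. Let
$X,X_1,X_2,\dots$ be independent with density $q(x)$. Let $p(x|w)$ be a model
and $\varphi(w)$ a prior on $W\subset\RR^d$. The posterior average given
$X_1,\dots,X_n$ is $\EE_w$, and the one that omits $X_i$ is $\EE_w^{(i)}$.
The training loss, the functional variance, and the two criteria are
\begin{align*}
B_tL(n)&=-\frac1n\sum_{i=1}^n\log\EE_w[p(X_i|w)],&
V(n)&=\sum_{i=1}^n\mathrm{Var}_w[\log p(X_i|w)],\\
C_vL(n)&=-\frac1n\sum_{i=1}^n\log\EE_w^{(i)}[p(X_i|w)],&
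\WAIC(n)&=B_tL(n)+\frac{V(n)}n .
\end{align*}
Put $F(\alpha)=n^{-1}\sum_i\log\EE_w[p(X_i|w)^\alpha]$. Then
$C_vL(n)=F(-1)$, $B_tL(n)=-F(1)$, and $V(n)=nF''(0)$. Our object is
\begin{equation}\label{eq:gap}
\Delta(n)=C_vL(n)-\WAIC(n)=F(1)+F(-1)-F''(0).
\end{equation}

All minimizers of $-\EE_X[\log p(X|w)]$ are assumed to give one density $p_0$.
Write
\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)},\quad K(w)=\EE_X[f(X,w)],\quad
K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w),
\]
and $L_n=-n^{-1}\sum_i\log p_0(X_i)$. The generalization error is
$B_g(n)=-\EE_X[\log\EE_w[e^{-f(X,w)}]]$, and the free energy is
${\cal F}=-\log\int\prod_ip(X_i|w)\varphi(w)dw$. The inner product and norm of
$L^2(q)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$.

\subsection{Singular Learning Theory}

We suppose that $\{K=0\}$ has prior probability zero and meets the support of
the prior. The following conditions of \cite{W2010} are in force throughout.

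\medskip\noindent{\bf Assumptions.}\\
(1) $W$ is compact, has interior points, and is defined by finitely many
analytic inequalities.\\
(2) $\varphi$ is a nonnegative analytic function times a positive smooth
function.\\
(3) $w\mapsto f(\cdot,w)$ is an $L^8(q)$-valued analytic function near $W$.\\
(4) For some $c>0$, $K(w)\ge c\,\EE_X[f(X,w)^2]$ whenever $K(w)$ is small.

\medskip\noindent
One further condition is used only where it is mentioned.

\medskip\noindent
(5) $\EE_X[f(X,w)^2]/(2K(w))\to1$ as $K(w)\downarrow0$.

\medskip\noindent
This is the information identity. It holds when $q=p_0$ under the usual
domination condition \cite[Theorem 6.3]{Book}, and it is the only consequence
of correct specification that we use.

\begin{Lemma}\label{lem:standard}
There are a finite disjoint union $U$ of cubes $[0,1]^d$, a map $g:U\to W$,
and a finite measure $\varphi_*$ on $\{K\ge\epsilon_0\}$, for some
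$\epsilon_0>0$, with the following properties. The prior is the sum of
$\varphi_*$ and the image under $g$ of $u^hb(u)du$, and
\[
K(g(u))=\tfrac12\tau(u)^2,\qquad f(x,g(u))=-\tau(u)a(x,u),\qquad
\tau(u)=c\,u^k .
\]
The multi-indices $h$ and $k\neq0$ and the constant $c>0$ depend on the cube.
On each cube $b\ge0$ is smooth with $b(0)>0$, and $a$ is $L^8(q)$-valued
analytic on a neighborhood of the cube.
\end{Lemma}
\noindent(Proof) This is Watanabe's standard representation
\cite[Theorem 6.1]{Book}, \cite[Theorem 1]{WBIC}, after a partition of unity,
a division of the charts into orthants, and a change of normalization. An odd
exponent of $K$ at the boundary of $W$ is removed by $u_j\mapsto u_j^2$.
(Q.E.D.)

\medskip
The number $\lambda$ is the minimum of $(h_j+1)/(2k_j)$ over all cubes and all
$j$, and $m$ is the largest number of indices that attain it in one cube.
Equivalently, $-\lambda$ is the largest pole of $\int K(w)^z\varphi(w)dw$ and
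$m$ is its order.

Put $U_0=\{\tau=0\}$, $\Omega=[0,\infty)\times U$, and $\ell_n=\log\sqrt n$.
For a continuous function $G(t,u)$ on $\Omega$ and real $n\ge1$, define
\[
I_n[G]=\int_UG(\sqrt n\,\tau(u),u)\,u^hb(u)\,du,\qquad
\|G\|_*=\sup_{t\ge0}\,(1+t)^{2\lambda+2}\|G(t,\cdot)\|_{\rm Lip},
\]
where $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the largest Lipschitz
constant on a cube. Expansions of $I_n$ are classical
\cite[Chapter 4]{Book}. We prove the version below because we need positivity
and scaling properties of its second coefficient.

\begin{Lemma}\label{lem:expansion}
There are $\epsilon\in(0,1/2]$ and linear functionals $D_0,\dots,D_{m-1}$,
bounded for $\|\cdot\|_*$, such that
\begin{equation}\label{eq:expansion}
n^\lambda I_n[G]=\sum_{j=0}^{m-1}\ell_n^{\,m-1-j}D_j[G]
+O(n^{-\epsilon}\|G\|_*).
\end{equation}
They have the following properties.\\
(a) $D_j[G]$ depends only on the values of $G$ on $[0,\infty)\times U_0$.\\
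(b) $D_0[G]=\iint G\,t^{2\lambda-1}dt\,\mu(du)$ for a nonzero finite positive
measure $\mu$ on $U_0$.\\
(c) If $m\ge2$, there is a positive $\sigma$-finite measure $\mu_1$ on $U_0$
such that $D_1[G]=\iint G\,t^{2\lambda-1}dt\,\mu_1(du)$, with absolute
convergence, whenever $G$ vanishes on $[0,\infty)\times\supp\mu$.\\
(d) If $m\ge2$ and $G^{(s)}(t,u)=G(st,u)$ with $s>0$, then
\[
s^{2\lambda}D_1[G^{(s)}]=D_1[G]+(m-1)(\log s)D_0[G].
\]
\end{Lemma}
\noindent(Proof) Fix a cube and let $I=\{j:h_j+1=2\lambda k_j\}$. Let $R_j$
be the operator that sets $u_j=0$. Then $Gb=\sum_{J\subset I}G_J$, where
\[
G_J=\prod_{j\in J}(1-R_j)\prod_{j\in I\setminus J}R_j\,(Gb).
\]
Write $v$ for the coordinates outside $I\setminus J$, and
$r=|I\setminus J|$. The function $G_J$ depends only on $(t,v)$. The Lipschitz
bound supplies a factor $u_j$ for any one $j\in J$, so
\[
|G_J|\le C\|G\|_*(1+t)^{-2\lambda-2}\prod_{j\in J}u_j^{1/d}.
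\]
Every exponent of $v^{h-2\lambda k}\prod_{j\in J}v_j^{1/d}$ exceeds $-1$.
Choose $\epsilon$ so that this monomial remains integrable after
multiplication by $v^{-2\epsilon k}$, for all $J$ and all cubes.

If $r=0$, use $n^\lambda u^h=c^{-2\lambda}t^{2\lambda}u^{h-2\lambda k}$ with
$t=c\sqrt n\,u^k$, and $t^{2\lambda}(1+t)^{-2\lambda-2}\le t^{-2\epsilon}$.
The contribution of $G_J$ to $n^\lambda I_n[G]$ is then
$O(n^{-\epsilon}\|G\|_*)$.

If $r\ge1$, the image of $\prod_{j\in I\setminus J}u_j^{h_j}du_j$ under
$y=\prod_{j\in I\setminus J}u_j^{k_j}$ is a positive multiple of
$y^{2\lambda-1}(-\log y)^{r-1}dy$ on $(0,1)$. So the contribution is a
positive constant times
\[
\int v^{h-2\lambda k}\int_0^{c\sqrt n\,v^k}t^{2\lambda-1}
\Bigl(\log\frac{c\sqrt n\,v^k}{t}\Bigr)^{r-1}G_J(t,v)\,dt\,dv .
\]
Beyond the upper limit, the logarithmic factor is at most
$C(t/(\sqrt n\,v^k))^{2\epsilon}$ in modulus. We may therefore extend the
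inner integral to infinity at a cost $O(n^{-\epsilon}\|G\|_*)$. The result is
a polynomial in $\ell_n$ of degree at most $r-1$ whose coefficients are
bounded functionals. They involve only faces on which some $u_j$ with $j\in I$
vanishes. This proves (\ref{eq:expansion}) and (a).

Only $|I|=m$ and $J=\emptyset$ contribute to $D_0$. This gives (b), where
$\mu$ has density proportional to $b\,v^{h-2\lambda k}$ on each such face
$\{u_j=0,\ j\in I\}$. If $G$ vanishes over $\supp\mu$, then $Gb$ vanishes on
these faces. In that case $D_1[G]$ comes only from the leading coefficients of
the terms with $r=m-1$, and each of these $G_J$ is just the restriction of $Gb$
to a face. This gives (c). Finally, (d) follows by comparing coefficients in
$I_n[G^{(s)}]=I_{s^2n}[G]$. (Q.E.D.)

\medskip
Write $a_u=a(\cdot,u)$ and $a^x=a(x,\cdot)$, taking versions that are smooth
in $u$. Let $\Sob$ be a Sobolev Hilbert space on $U$ of integer order greater
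than $d/2+1$, so that $\Sob$ embeds in $C^1(U)$. Analyticity and the Sobolev
inequality give
\begin{equation}\label{eq:moment}
\EE_X\Bigl[\|a^X\|_\Sob^8+\sup_{w\in W}|f(X,w)|^8\Bigr]<\infty .
\end{equation}
By the central limit theorem in Hilbert space,
$\xi_n=n^{-1/2}\sum_i(a^{X_i}-\EE_X[a^X])$ converges in law in $\Sob$ to a
centered Gaussian element $\xi$. Since $\EE_X[a(X,u)]=-\tau(u)/2$,
\begin{equation}\label{eq:standard}
nK_n(g(u))=t^2/2-t\,\xi_n(u),\qquad t=\sqrt n\,\tau(u).
\end{equation}
For $\eta\in L^2(q)$, define $T\eta\in\Sob$ by $(T\eta)(u)=\ip{\eta}{a_u}$.
Adding a constant to $\eta$ does not change $T\eta$ on $U_0$.

\section{Effective Regularity}

Define a probability measure $\rho$ on $\Omega$ and a map
$\theta:\Omega\to L^8(q)$ by
\[
\rho(dt\,du)\propto t^{2\lambda-1}e^{-t^2/2}dt\,\mu(du),\qquad
\theta(t,u)=t\,a_u .
\]
Apply Lemma \ref{lem:expansion} to $e^{-t^2/2}\chi(\theta)$, with $\chi$
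bounded and Lipschitz on $L^2(q)$. It shows that the law of $\theta$ under
$\rho$ is the limit law of $-\sqrt n f(\cdot,w)$ when $w$ has density
proportional to $e^{-nK(w)}\varphi(w)$. In particular this law does not depend
on the resolution. By (\ref{eq:standard}), the posterior corresponds in the
same way to $\rho$ reweighted by $e^{t\xi_n(u)}$, as in \cite{Book}.

\medskip\noindent{\bf Definition.} The triple $(q,p,\varphi)$ is
\emph{effectively regular} if, under $\rho$, $\theta$ has a nondegenerate
normal distribution on a finite-dimensional linear subspace $\HH$ of $L^2(q)$.
We allow $\HH=\{0\}$ and put $d_*=\dim\HH$. For brevity we also say that the
model is effectively regular.

\medskip
A regular model is effectively regular if its optimal parameter is an interior
point at which the prior is positive. Section \ref{sec:examples} gives
singular examples.

In an effectively regular model, $\HH$ is spanned by the mean-zero functions
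$a_u$ with $u\in\supp\mu$. Choose an orthonormal basis $e_1,\dots,e_{d_*}$ of
$\HH$, and put
\[
e^x=\sum_je_j(x)e_j\in\HH,\qquad z_n=\frac1{\sqrt n}\sum_{i=1}^ne^{X_i},\qquad
U_\HH=\{u\in U_0:a_u\in\HH\}.
\]
Then $\supp\mu\subset U_\HH$. By continuity in $u$, for almost every $x$ and
almost every sample,
\begin{equation}\label{eq:linear}
a^x=Te^x\quad\text{and}\quad\xi_n=Tz_n\qquad\text{on }U_\HH .
\end{equation}
The reweighting is therefore by $e^{\ip{z_n}{\theta}}$, and it preserves
normality. Effective regularity is thus a Bernstein--von Mises property in
function space.

\section{Main Results}

We first express the limits of $V(n)$ and $n^2\Delta(n)$ as analytic functions
of $\xi$, and show that an atom forces such a function to be constant. We then
determine when it is constant. Finally, we study the next term of the
expansion.

\subsection{Functional Cumulants}

For $\psi\in\Sob$ and $j=0,1$, put $Z_j(\psi)=D_j[e^{t\psi(u)-t^2/2}]$, with
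$Z_1=0$ if $m=1$. Let $\partial_x$ denote differentiation in $\psi$ in the
direction $a^x$. Define
\[
\Phi_r(\psi)=\EE_X[\partial_X^r\log Z_0(\psi)]\quad(r=2,4),\qquad
\Phi_*(\psi)=\EE_X[\partial_X^4(Z_1/Z_0)(\psi)].
\]
The functions $Z_0$ and $Z_1$ are entire on the complexification of $\Sob$,
and $Z_0>0$ on $\Sob$. By (\ref{eq:moment}), $\Phi_2$, $\Phi_4$, and $\Phi_*$
are real analytic on $\Sob$. They depend only on the restriction of $\psi$ to
$U_0$.

\begin{Lemma}\label{lem:limit}
We have
\[
V(n)=\Phi_2(\xi_n)+o_p(1),\qquad 12n^2\Delta(n)=\Phi_4(\xi_n)+o_p(1).
\]
If the model is effectively regular, then
$V(n)\to\EE_X[\mathrm{Var}_\rho\,\theta(X)]$ in probability and
\[
12n^2\ell_n\Delta(n)=\Phi_*(\xi_n)+o_p(1).
\]
If in addition $m=1$, then $\Delta(n)=O_p(n^{-2-\epsilon})$.
\end{Lemma}
\noindent(Proof) Let
$Z^{(n)}(\psi)=n^\lambda\ell_n^{1-m}I_n[e^{t\psi-t^2/2}]$. Put
$\delta_n=\ell_n^{-2}$ if $m\ge2$, and $\delta_n=n^{-\epsilon}$ if $m=1$.
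Apply Lemma \ref{lem:expansion} to the functions
$t^j\psi_1\cdots\psi_je^{t\psi-t^2/2}$. Since $Z_0$ is bounded away from zero
on bounded sets,
\begin{equation}\label{eq:logZ}
\log Z^{(n)}=\log Z_0+\ell_n^{-1}Z_1/Z_0+O(\delta_n)
\end{equation}
uniformly on bounded subsets of $\Sob$, together with the derivatives of
order at most six. These derivatives are uniformly bounded on such sets.

By (\ref{eq:moment}) and the uniform law of large numbers, with probability
tending to one,
\[
\max_{i\le n}\Bigl(\|a^{X_i}\|_\Sob+\sup_w|f(X_i,w)|\Bigr)\le\sqrt n,\qquad
\sup_w|K_n(w)-K(w)|\le\epsilon_0/2 .
\]
On this event $\int e^{-\alpha f(X_i,w)-nK_n(w)}d\varphi_*$ and its first two
derivatives in $\alpha$ are exponentially small in $n$, uniformly in $i$ and
$|\alpha|\le1$. The corresponding integrals over $U$ are of order
$n^{-\lambda}\ell_n^{m-1}$. Thus, up to an error that is exponentially small
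together with two derivatives,
\[
F(\alpha)=-\alpha L_n+\frac1n\sum_{i=1}^n
\log\frac{Z^{(n)}(\xi_n+\alpha a^{X_i}/\sqrt n)}{Z^{(n)}(\xi_n)} .
\]
Now use (\ref{eq:gap}), Taylor's formula, and
$n^{-1}\sum_i\|a^{X_i}\|_\Sob^6=O_p(1)$. We get
\begin{align}
V(n)&=\frac1n\sum_i\partial_{X_i}^2\log Z^{(n)}(\xi_n)+o_p(1),\nonumber\\
12n^2\Delta(n)&=\frac1n\sum_i\partial_{X_i}^4\log Z^{(n)}(\xi_n)+O_p(1/n).
\label{eq:fourth}
\end{align}
Insert (\ref{eq:logZ}). On bounded sets, $\partial_x^r\log Z_0$ and
$\partial_x^r(Z_1/Z_0)$ are bounded and Lipschitz with constant
$C\|a^x\|_\Sob^r$. Their sample averages therefore converge uniformly on
compact sets. Since $\xi_n$ is tight, the first two assertions follow.

In an effectively regular model, (\ref{eq:linear}) shows that
$s\mapsto\log Z_0(\xi_n+sa^{X_i})$ is quadratic, with second derivative
$\mathrm{Var}_\rho\,\theta(X_i)$. This gives the limit of $V(n)$. It also
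shows that the contribution of $\log Z_0$ to (\ref{eq:fourth}) is exactly
zero, which gives the remaining assertions. (Q.E.D.)

\medskip
The next lemma is a standard zero--one argument.

\begin{Lemma}\label{lem:zeroone}
Let $\Phi$ be one of $\Phi_2,\Phi_4,\Phi_*$. If $\Phi(\xi)=c$ with positive
probability, then $\Phi(T\eta)=c$ for every $\eta\in L^2(q)$.
\end{Lemma}
\noindent(Proof) We can write $\xi=\sum_j\gamma_jT\eta_j$, where the
$\eta_j$ are an orthonormal basis of the mean-zero functions and the
$\gamma_j$ are independent standard normal variables. With the other
coefficients fixed, $\Phi(\xi)$ is analytic in $\gamma_j$, so it equals $c$
either everywhere or on a null set. Up to null sets, the event
$\{\Phi(\xi)=c\}$ therefore does not depend on any finite set of coefficients.
By Kolmogorov's law it has probability one. By continuity $\Phi=c$ on the
support of $\xi$, which contains $T\eta$ for every mean-zero $\eta$. Adding a
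constant to $\eta$ does not change $\Phi(T\eta)$. (Q.E.D.)

\subsection{A Liouville Theorem for Functional Cumulants}

Let $\pi$ be a probability measure on $\Omega$ with
$\int e^{\delta t^2}d\pi<\infty$ for some $\delta>0$. For $\eta\in L^2(q)$,
let $\pi_\eta$ be the probability measure proportional to
$e^{\ip\eta\theta}\pi$. Fix $r\in\{2,4\}$ and define
\[
\Psi_r(\pi)=\EE_X[\text{the $r$th cumulant of $\theta(X)$ under $\pi$}].
\]
Then
\begin{equation}\label{eq:PhiPsi}
\Phi_r(T\eta)=\Psi_r(\rho_\eta).
\end{equation}
Expanding the cumulant in moments shows that $\Psi_r(\pi)$ is the integral
against $\pi^{\otimes r}$ of a continuous function of polynomial growth. Hence
$\Psi_r(\pi_\eta)$ is continuous along any weakly convergent sequence of
measures $\pi$ for which $\int e^{Ct}d\pi$ stays bounded for each $C$.

We use the following classical fact.

\medskip\noindent
(L) \emph{Let $P$ be a homogeneous polynomial of positive degree with no real
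zero except the origin. A smooth function $v$ of polynomial growth for which
$P(\partial)v$ is constant is a polynomial.}

\medskip\noindent
Indeed, the Fourier transform of $v$ is supported at the origin.

\begin{Lemma}\label{lem:finite}
If $\theta(\supp\pi)$ spans a finite-dimensional space and $\Psi_r(\pi_\eta)$
does not depend on $\eta$, then $\theta$ is normal under $\pi$, possibly
degenerate.
\end{Lemma}
\noindent(Proof) Take an orthonormal basis $(e_j)$ of the span, and put
\[
v(z)=\log\int\exp\Bigl(\sum_jz_j\ip{e_j}{\theta}\Bigr)d\pi,\qquad
P_r(y)=\EE_X\Bigl[\Bigl(\sum_jy_je_j(X)\Bigr)^r\Bigr].
\]
Since $\theta(x)=\sum_je_j(x)\ip{e_j}\theta$, we have
$P_r(\partial)v(z)=\Psi_r(\pi_\eta)$ for $\eta=\sum_jz_je_j$. As $r$ is even,
$P_r(y)>0$ for $y\ne0$. Also $|v(z)|\le C(1+|z|^2)$. By (L), $v$ is a
polynomial, and its degree is at most two. (Q.E.D.)

\medskip
It remains to exclude an infinite-dimensional span. Suppose that
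$S=\theta(\supp\pi)$ has such a span. Then there is a continuous linear map
\begin{equation}\label{eq:Pi}
\Pi:L^2(q)\to\RR^{d+3}
\end{equation}
such that the convex hull of $\Pi S$ has interior points. On the other hand,
$\Pi S$ has Hausdorff dimension at most $d+1$, because $\Pi\theta$ is locally
Lipschitz on $\Omega$. The next two proofs use this difference of dimensions.

\begin{Lemma}\label{lem:compact}
If $\pi$ has compact support and $\Psi_r(\pi_\eta)=0$ for every $\eta$, then
$\theta$ is almost surely constant under $\pi$.
\end{Lemma}
\noindent(Proof) Suppose that there is a counterexample supported in
$\Omega_M=[0,M]\times U$. The ring of germs of analytic functions along a
compact box is Noetherian, by Frisch's theorem
\cite[Th\'eor\`eme I.9]{Frisch}. The same holds for $\Omega_M$, which is a
finite disjoint union of boxes. Among the counterexamples supported in
$\Omega_M$, we can therefore choose $\pi$ so that the ideal of germs vanishing
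on $\supp\pi$ is not properly contained in that of any other counterexample.

A bounded normal vector is constant. By Lemma \ref{lem:finite},
$S=\theta(\supp\pi)$ thus has infinite-dimensional span. Take $\Pi$ as in
(\ref{eq:Pi}), and let $B$ be the convex hull of $\Pi S$. It is a convex body,
and its boundary has dimension $d+2$. Choose $y\in\partial B\setminus\Pi S$.

Every interior point $y'$ of $B$ is the mean of $\Pi\theta$ under some
$\pi_\eta$, as one sees by minimizing the coercive function
$z\mapsto\int e^{z\cdot(\Pi\theta-y')}d\pi$. Choose $\eta_j$ so that these
means tend to $y$ and $\pi_{\eta_j}$ converges weakly to a measure $\pi'$.
Then $\supp\pi'\subset\supp\pi$, and for every $\eta$,
\[
\Psi_r(\pi'_\eta)=\lim_j\Psi_r(\pi_{\eta_j+\eta})=0 .
\]
The mean of $\Pi\theta$ under $\pi'$ is $y\notin\Pi S$, so $\theta$ is not
constant under $\pi'$. Hence $\pi'$ is another counterexample.

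Let $l$ be a nonconstant affine function with $l\ge0$ on $B$ and $l(y)=0$.
The analytic function $l(\Pi\theta)$ is nonnegative on $\supp\pi'$ and has
mean zero under $\pi'$, so it vanishes there. It does not vanish on all of
$\supp\pi$, because $B$ has interior points. The ideal of $\pi'$ therefore
properly contains that of $\pi$, a contradiction. (Q.E.D.)

\begin{Lemma}\label{lem:liouville}
If $\Psi_r(\rho_\eta)$ does not depend on $\eta$, for $r=2$ or for $r=4$, then
the model is effectively regular.
\end{Lemma}
\noindent(Proof) Let $S=\theta(\supp\rho)$. If its span is
finite-dimensional, then $\theta$ is normal by Lemma \ref{lem:finite}. The
support of this normal law is an affine subspace containing $0$, and we are
done.

Suppose that the span is infinite-dimensional. Take $\Pi$ as in (\ref{eq:Pi}),
and choose $y\notin\Pi S$ in the interior of the convex hull of $\Pi S$. For
$R\ge1$ and $z\in\RR^{d+3}$, put
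\[
A_R(z)=\int\exp\bigl(R^2\{z\cdot(\Pi\theta-y)-t^2/2\}\bigr)\,d\omega,\qquad
d\omega=t^{2\lambda-1}dt\,\mu(du).
\]
For each unit vector $z$, the function $z\cdot(\Pi\theta-y)$ is positive
somewhere on $\supp\rho$. By compactness of the unit sphere, there are $c_1>0$
and finitely many bounded sets of positive $\omega$-measure such that, for
every $z$, we have $z\cdot(\Pi\theta-y)\ge c_1|z|$ on one of them. Therefore
\[
A_R(z)\ge c_2\exp\{R^2(c_1|z|-c_3)\},\qquad A_R(0)\le A_1(0),
\]
with positive constants independent of $R$. It follows that $A_R$ has a
minimizer $z_R$, and that $z_R$ is bounded in $R$.

Let $\pi^R$ be the probability measure obtained by normalizing the integrand
of $A_R(z_R)$. Under $\pi^R$ the mean of $\Pi\theta$ is $y$. By the lower
bound on $A_R$ and the boundedness of $z_R$, there is $M$, independent of $R$,
such that
\[
d\pi^R/d\omega\le c_2^{-1}e^{-R^2t^2/4}\qquad(t\ge M).
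\]
Along a sequence $R\to\infty$, the measures $\pi^R$ therefore converge weakly,
with bounded exponential moments, to a compactly supported measure $\pi$. Its
support lies in $\supp\rho$, and the mean of $\Pi\theta$ under $\pi$ is $y$.

The measure $\pi^R_\eta$ is the image of $\rho_{R\Pi^*z_R+\eta/R}$ under
$t\mapsto t/R$. Hence
\[
\Psi_r(\pi_\eta)=\lim_R\Psi_r(\pi^R_\eta)=\lim_RR^{-r}\Psi_r(\rho)=0 .
\]
By Lemma \ref{lem:compact}, $\theta$ is constant under $\pi$. This gives
$y\in\Pi S$, a contradiction. (Q.E.D.)

\subsection{Cross-validation, WAIC, and Nonrandom Penalties}

\begin{Theorem}\label{thm:one}
Under assumptions (1)--(4), exactly one of the following holds.\\
(i) The model is not effectively regular, and each of $n^2\Delta(n)$ and
$V(n)$ converges in law to a distribution without atoms.\\
(ii) The model is effectively regular, $\Delta(n)=O_p(1/(n^2\log n))$, and
$V(n)$ converges in probability to a constant. If moreover $m=1$, then
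$\Delta(n)=O_p(n^{-2-\epsilon})$ for some $\epsilon>0$.
\end{Theorem}
\noindent(Proof) By Lemma \ref{lem:limit}, the two limits in law are
$\Phi_4(\xi)/12$ and $\Phi_2(\xi)$. If $\Phi_r(\xi)$ has an atom, then
$\Psi_r(\rho_\eta)$ does not depend on $\eta$, by Lemma \ref{lem:zeroone} and
(\ref{eq:PhiPsi}). The model is then effectively regular by Lemma
\ref{lem:liouville}. This proves (i) for every other model. The assertions in
(ii) are contained in Lemma \ref{lem:limit}. (Q.E.D.)

\medskip
This yields a converse of the Bayes form of Stone's theorem.

\begin{Corollary}\label{cor:stone}
Under assumptions (1)--(4), the following are equivalent.\\
(a) The model is effectively regular.\\
(b) $C_vL(n)=\WAIC(n)+o_p(n^{-2})$.\\
(c) $C_vL(n)=B_tL(n)+c_n/n+o_p(1/n)$ for some nonrandom sequence $c_n$.
\end{Corollary}
\noindent(Proof) Theorem \ref{thm:one} shows that (a) and (b) are
equivalent. Since $\Delta(n)=O_p(n^{-2})$, statement (c) says that
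$V(n)-c_n\to0$ in probability. As $V(n)$ converges in law, this is possible if
and only if its limit is constant. (Q.E.D.)

\medskip\noindent{\bf Remark.} The sequence $c_n$ may depend on the true
distribution. Outside the effectively regular case, even a penalty computed
from the exact value of the singular fluctuation cannot reproduce
cross-validation to order $1/n$.

\subsection{Cross-validation, WAIC, and the Multiplicity}

\begin{Theorem}\label{thm:two}
Assume (1)--(5), and let the model be effectively regular. Then
$d_*=2\lambda$, and $\theta$ is standard normal on $\HH$ under $\rho$. If
$m\ge2$, then $n^2(\log n)\Delta(n)$ converges in law to $\Phi_*(\xi)/6$,
whose distribution has no atoms.
\end{Theorem}
\noindent(Proof) By (5), $\|a_u\|=1$ on $U_0$. Under $\rho$, the norm
$\|\theta\|=t$ is therefore independent of the direction of $\theta$ and has
density proportional to $t^{2\lambda-1}e^{-t^2/2}$. For a normal law on $\HH$
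with mean $\bar\theta$ and covariance $\Sigma$, the conditional density of the
norm in the direction $e$ is proportional to
\[
t^{d_*-1}\exp\bigl(-t^2\ip{e}{\Sigma^{-1}e}/2
+t\ip{e}{\Sigma^{-1}\bar\theta}\bigr).
\]
Comparison gives $d_*=2\lambda$, $\Sigma=I$, and $\bar\theta=0$.

Let $m\ge2$. The convergence follows from Lemma \ref{lem:limit}. Suppose that
$\Phi_*(\xi)$ has an atom at $c$. By Lemma \ref{lem:zeroone},
\begin{equation}\label{eq:const}
\Phi_*(T\eta)=c\qquad(\eta\in L^2(q)).
\end{equation}
Multiplying $D_0$ and $D_1$ by a common positive constant, we may assume
$Z_0(0)=1$. We reach a contradiction in three steps.

\emph{Step 1: $D_1$ depends only on values over $U_\HH$.}
Put $\sigma(x)^2=\sum_je_j(x)^2$ and take $\eta\perp\HH$. Then
$Z_0(T\eta+sa^x)=e^{s^2\sigma(x)^2/2}$. Differentiating $Z_1/Z_0$ four times
in $s$ and averaging over $x$ gives
\[
\Phi_*(T\eta)=D_1\bigl[e^{\ip\eta\theta-t^2/2}Q(\theta)\bigr],\qquad
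Q(\theta)=\EE_X[\theta^4-6\theta^2\sigma^2+3\sigma^4].
\]
The average commutes with $D_1$ by (\ref{eq:moment}) and the boundedness of
$D_1$. Replace $\eta$ by $s\eta$ in (\ref{eq:const}) and differentiate $2j$
times at $s=0$, where $j\ge1$. The resulting integrand vanishes over
$\supp\mu$, so Lemma \ref{lem:expansion}(c) gives
\[
0=\int\mu_1(du)\,\ip{\eta}{a_u}^{2j}
\int_0^\infty t^{2\lambda+2j-1}e^{-t^2/2}Q(ta_u)\,dt .
\]
From $\theta^4-(6\sigma^2+1)\theta^2\ge-(6\sigma^2+1)^2/4$ we obtain
$Q(ta_u)\ge t^2-C$ for all $u\in U_0$. The mean of $t^2$ for the weight in the
inner integral is $2\lambda+2j$. For large $j$ the inner integral is thus
positive for every $u\in U_0$, and $\ip\eta{a_u}=0$ for $\mu_1$-almost every
$u$. Letting $\eta$ run through a countable basis of $\HH^\perp$, we find that
$\mu_1$ is carried by $U_\HH$. By Lemma \ref{lem:expansion}(c) again,
\begin{equation}\label{eq:carried}
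D_1[G]=0\quad\text{whenever $G$ vanishes on }[0,\infty)\times U_\HH .
\end{equation}

\emph{Step 2: $Z_1/Z_0$ is a polynomial on $\HH$.}
Identify $\HH$ with $\RR^{d_*}$ by the basis $(e_j)$. For $z\in\HH$, put
\[
G_z=\exp\bigl(-t^2/2+t\ip z{a_u}-|z|^2/2\bigr),\qquad
v(z)=(Z_1/Z_0)(Tz)=D_1[G_z].
\]
By (\ref{eq:linear}) and (\ref{eq:carried}),
$(Z_1/Z_0)(Tz+sa^x)=v(z+se^x)$. Hence (\ref{eq:const}) gives
$P_4(\partial)v=c$, with $P_4$ as in Lemma \ref{lem:finite}.

To bound $v$, replace $a_u$ in $G_z$ by $a_u/\max(1,\|a_u\|)$. This changes
nothing over $U_0$, so it leaves $D_1[G_z]$ unchanged. The modified function
has Lipschitz norm in $u$ at most $C(1+t|z|)e^{-(t-|z|)^2/2}$. Its norm
$\|\cdot\|_*$, and hence $|v(z)|$, is bounded by a polynomial in $|z|$. By
(L), $v$ is a polynomial.

\emph{Step 3: scaling excludes a polynomial.}
Let ${\cal L}=\sum_j(\partial^2/\partial z_j^2+z_j\,\partial/\partial z_j)$.
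For $u\in U_\HH$, using $\|a_u\|=1$ and $d_*=2\lambda$,
\[
{\cal L}G_z=(t^2-t\ip z{a_u}-d_*)G_z=-(t\,\partial/\partial t+2\lambda)G_z .
\]
Differentiating Lemma \ref{lem:expansion}(d) at $s=1$ gives
\[
D_1[(t\,\partial/\partial t+2\lambda)G_z]=(m-1)D_0[G_z]=m-1 .
\]
By (\ref{eq:carried}), ${\cal L}v=-(m-1)\ne0$. But ${\cal L}$ annihilates
constants and preserves the degree of every nonconstant polynomial. This
contradicts Step 2. (Q.E.D.)

\begin{Corollary}\label{cor:classical}
Assume (1)--(5), and suppose that
\[
C_vL(n)=\WAIC(n)+o_p\Bigl(\frac1{n^2\log n}\Bigr).
\]
Then the remainder is $O_p(n^{-2-\epsilon})$ for some $\epsilon>0$. Moreover,
$m=1$, the number $d_*=2\lambda$ is an integer, and
\begin{align*}
C_vL(n)&=B_tL(n)+d_*/n+o_p(1/n),\\
{\cal F}&=nL_n+(d_*/2)\log n+O_p(1),\\
2nB_g(n)&\to\chi^2_{d_*}\quad\text{in law}.
\end{align*}
\end{Corollary}
\noindent(Proof) Theorems \ref{thm:one} and \ref{thm:two} show that the model
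is effectively regular with $m=1$ and $d_*=2\lambda$, and give the improved
remainder. Lemma \ref{lem:limit} gives $V(n)\to d_*$, which is the first
formula. The second follows from (\ref{eq:expansion}) and (\ref{eq:standard}).
The same two equations and (\ref{eq:linear}) give
\[
n\EE_w[K_n(w)]=\int\bigl(t^2/2-\ip{z_n}\theta\bigr)d\rho_{z_n}+o_p(1)
=\frac{d_*-|z_n|^2}2+o_p(1).
\]
Theorems 1 and 2 of \cite{W2010} state, in particular, that
\[
n(C_vL(n)-L_n)=n\EE_w[K_n(w)]+V(n)/2+o_p(1)=2\lambda-nB_g(n)+o_p(1).
\]
Hence $2nB_g(n)=|z_n|^2+o_p(1)$. The functions $e_j$ are orthonormal with mean
zero, so $z_n$ converges in law to a standard normal vector. (Q.E.D.)

\section{Discussion}

\subsection{From Singular to Regular}

The limiting posterior, the convergence of $V(n)$, and the relation between
$\Delta(n)$ and the fourth functional cumulant are due to Watanabe
\cite{Book,W2010}. It was also known that a singular model can imitate a
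regular one. Yamada and Watanabe \cite{Yamada} introduced a class of
quasi-regular models in which the singular fluctuation equals $\lambda$.
Kariya \cite{Kariya} computed corrections of order $1/\log n$ to the expected
functional variance, and the asymptotics of third cumulants, for a normal
mixture and a product model with $\lambda=1/2$ and $m=2$. These works start
from the structure of a model and derive its behavior. Corollaries
\ref{cor:stone} and \ref{cor:classical} go in the opposite direction and apply
to every model that satisfies the assumptions.

Lemma \ref{lem:finite} belongs to an old line of characterizations of the
normal law within exponential families, by cumulants \cite{Bolger} or by
rigidity of a differential equation for the cumulant generating function
\cite{Kokonendji}. Here only one scalar average of cumulants is prescribed,
and the family need not be finite-dimensional. Lemmas \ref{lem:compact} and
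\ref{lem:liouville} supply the reduction to finite dimension.

\subsection{Examples}\label{sec:examples}

Under (5), Theorems \ref{thm:one} and \ref{thm:two} show that $\Delta(n)$ has
exact order $n^{-2}$ whenever $2\lambda$ is not an integer. The first example
shows that $\lambda$ and $m$ alone do not decide the order in general.

\medskip\noindent{\bf A linear network.} Consider the regression
$y=\alpha^TBx+\varepsilon$ with $M$ inputs and $H$ hidden units, where
$x\sim{\cal N}(0,I_M)$ and $\varepsilon\sim{\cal N}(0,1)$ are independent. The
true regression function is zero. Under the prior, $\alpha\in\RR^H$ and
$B\in\RR^{H\times M}$ are independent and uniform on their Euclidean unit
balls. With $s=B^T\alpha$ we have $K=|s|^2/2$ and
$\EE[f^2]=|s|^2+3|s|^4/4$, and (1)--(5) hold.

By rotation invariance, $|s|$ has the law of $|\alpha|\,|B_1|$, where $B_1$ is
the first row of $B$. Thus
\[
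\int K^z\varphi\,dw=2^{-z}\,\EE[|\alpha|^{2z}]\,\EE[|B_1|^{2z}].
\]
The largest poles of the two factors are simple and lie at $-H/2$ and $-M/2$.
So $2\lambda=\min(H,M)$, with $m=2$ if $H=M$ and $m=1$ otherwise. The direction
of $s$ is uniform and independent of $|s|$. Under $\rho$, therefore,
$\theta=t\,y\,(e\cdot x)$, where $e$ is uniform on the unit sphere of $\RR^M$
and $t^2\sim\chi^2_{2\lambda}$ is independent of $e$. This law is normal
exactly when $2\lambda=M$. Consequently $\Delta(n)$ has exact order $n^{-2}$
if $H<M$, has exact order $n^{-2}/\log n$ if $H=M$, and is
$O_p(n^{-2-\epsilon})$ if $H>M$. Widening the hidden layer moves the model
through all three cases.

\medskip\noindent{\bf The exponent in the third case.} No single $\epsilon$
works for all models. Let $q={\cal N}(0,1)$, let $\kappa\ge2$ be even, and
take the model ${\cal N}(s,1)$ with $s=w(1-w)^\kappa$ and
$\varphi\propto(1-w)^\kappa$ on $[-1,1]$. Near zero, the prior density of $s$
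is proportional to $1+\kappa^{-1}s_+^{1/\kappa}+O(|s|^{2/\kappa})$. The model
is therefore effectively regular with $m=1$. Put $z_n=n^{-1/2}\sum_iX_i$ and
$v(z)=\EE[(z+\gamma)_+^{1/\kappa}]$ with $\gamma\sim{\cal N}(0,1)$. The
posterior of $\sqrt n\,s$ is ${\cal N}(z_n,1)$ reweighted by the prior
density, so its fourth cumulant is
\[
\kappa^{-1}n^{-1/(2\kappa)}v^{(4)}(z_n)+O_p(n^{-1/\kappa}).
\]
Since $-\sqrt nf(x,w)=x\sqrt n\,s-(\sqrt n\,s)^2/(2\sqrt n)$ and
$\EE_X[X^4]=3$, equation (\ref{eq:fourth}) gives
\[
n^{2+1/(2\kappa)}\Delta(n)\to v^{(4)}(\gamma)/(4\kappa)\quad\text{in law}.
\]
The function $v$ is analytic, positive, and tends to zero at $-\infty$. It is
not a polynomial, so the limit has no atoms.

\subsection{Scope of the Results}

Under (1)--(5), the probability of $n^2(\log n)^2|\Delta(n)|\le1$ tends to one
if the model is effectively regular with $m=1$, and to zero otherwise. This
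case can thus be recognized from one posterior distribution, without knowing
$q$ or a resolution of singularities. The statement concerns exact posterior
averages. In a numerical computation, the Monte Carlo error would have to be
smaller than the threshold.

Assumption (5) cannot simply be removed from Theorem \ref{thm:two}. Take
$q={\cal N}(-1,1)$ and the model ${\cal N}(w_1^2w_2^2,1)$, with a uniform
prior on $[-1,1]^2$. Then $m=2$, but $a_u=0$ on $U_0$, so $\HH=\{0\}$ and
$\Phi_*=0$.

We have treated only inverse temperature one. At other temperatures the third
functional cumulant enters $\Delta(n)$ \cite{W2010}. A cubic form is never
positive definite, so the argument of Lemma \ref{lem:finite} does not carry
over, and we make no claim about that case.

\section{Conclusion}

The bound $O_p(n^{-2})$ on the difference between Bayes cross-validation and
WAIC is attained by every model that is not effectively regular. Effectively
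regular models are also the only ones in which cross-validation is equivalent
to the training loss plus a nonrandom penalty. When such a model is well
specified, a multiplicity greater than one still produces a difference of
exact order $1/(n^2\log n)$. For well-specified models, agreement beyond that
order forces the regular formulas for the penalty, the free energy, and the
law of the generalization error.

\end{document}
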